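\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font={small}]{caption}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Ans}{Ans}
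\newcommand{\kmeans}{\textsf{$k$-means}\xspace}
\newcommand{\kmedian}{\textsf{$k$-median}\xspace}

\title{Differentially Private Coresets and Data Release:\\ The Price of Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much data an efficient differentially private algorithm needs in order to summarize a dataset. Over universes of polynomial size, we show that generating private synthetic data is polynomially equivalent to a problem with no privacy constraint, two-sample testing. The reduction from testing loses only a logarithmic factor in the number of records.

If random XOR formulas are hard to refute, two consequences follow. Efficient private $(1\pm\gamma)$-coresets for Euclidean \kmeans and \kmedian need additive error $k^{\Omega(\log(1/\gamma))}$, even in dimension $O_\gamma(\log k)$. Efficient private synthetic hypergraphs of rank $r$ on $v$ vertices need $v^{\lfloor r/2\rfloor-o(1)}$ hyperedges to preserve cuts, and this exponent is tight. In both cases exponential time achieves a nearly linear bound.

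Under a nondeterministic version of the assumption, we obtain lower bounds for \emph{every} output format. These rule out polynomial-time private release of all marginals, parities or halfspaces from polynomially many records.
\end{abstract}

\section{Introduction}

Differential Privacy (DP)~\cite{DMNS06} allows a curator to publish a single summary that answers exponentially many questions about a dataset. For a family $\cQ$ of queries over a universe $\cU$, a number of records polynomial in $\log|\cU|$ and $\log|\cQ|$ suffices~\cite{BLR08,HR10}. The general algorithms enumerate both $\cU$ and $\cQ$, so it matters which families admit an efficient substitute.

Clustering is a case in point. A private \emph{coreset}~\cite{FFKN09} is a synthetic point set on which every choice of $k$ centers has about the right cost. Ghazi, Kumar and Manurangsi~\cite{GKM20} matched the non-private approximation ratios for \kmeans and \kmedian by projecting to $O_\gamma(\log k)$ dimensions and building a private $(1\pm\gamma)$-coreset there. Its additive error is $k^{O_\gamma(1)}$, with an exponent that grows as $\gamma\to0$. They asked how small the additive error of private clustering can be, and the same term recurs in later work~\cite{DHS24}. We show that no efficient coreset construction can avoid this term, for a reason that applies to private data release in general.

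\paragraph{Release Formulations.}
A mechanism may be required to output \emph{synthetic data}, on which queries are evaluated directly. It may also be allowed an \emph{arbitrary summary}, from which answers are decoded in any way. Without privacy both tasks are trivial, as the dataset itself will do.

For synthetic data, Dwork et al.~\cite{DNRRV09} proved hardness for queries built from cryptographic primitives. Ullman and Vadhan~\cite{UV11} proved it for two-way marginals. Recently, Ghazi et al.~\cite{GGK26} proved it for \kmeans coresets in $\ell_\infty$, and for Euclidean coresets when $\gamma$ is inverse polynomial in the dimension. The last two results rest on records that cannot be forged, so they need a superpolynomial universe. They do not apply to hypergraphs of bounded rank, or to clustering in logarithmic dimension with constant $\gamma$.

For arbitrary summaries, the established route to hardness is traitor tracing~\cite{DNRRV09,KMUZ16}, where each query runs a decryption algorithm. Proving hardness for natural families such as marginals is a long-standing problem; see~\cite{Vad17a}. For marginals there is a lower bound in the statistical query model~\cite{GHRU11}, and a mechanism whose running time and number of records are $2^{\tilde O(\sqrt d)}$~\cite{TUV12}.

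\paragraph{Main Results.}
Our reductions are unconditional. To turn them into lower bounds we use two assumptions, stated in Section~\ref{sec:prelim}. Hypothesis~\ref{hyp:A} is the usual conjecture that random $r$-XOR on $k$ variables is hard to refute below $k^{r/2}$ equations. Hypothesis~\ref{hyp:B} is a less studied analogue for nondeterministic refutation. Table~\ref{tab} lists the resulting bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{r|c|c|c|c}
\hline
 & \multicolumn{2}{c|}{Upper bounds} & \multicolumn{2}{c}{Our lower bounds (poly.\ time)}\\
Task & Exp.\ time & Poly.\ time & Synthetic (\ref{hyp:A}) & Any output (\ref{hyp:B})\\
\hline
Coresets, $d=\Theta_\gamma(\log k)$ & $\tilde O(k)$ & $k^{O_\gamma(1)}$~\cite{GKM20} & $k^{\Omega(\log(1/\gamma))}$ & $k^{\Omega(\log(1/\gamma))}$\\
Cuts, rank $r$ & $\tilde O(v)$ & $\tilde O(v^{\lfloor r/2\rfloor})$ & $v^{\lfloor r/2\rfloor-o(1)}$ & $v^{\Omega(r)}$\\
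Marginals, error $\alpha$ & $\poly(d/\alpha)$ & & & $d^{\Omega(\log(1/\alpha))}$\\
Parities, halfspaces & $\poly(d)$ & & & not $\poly(d)$\\
\hline
\end{tabular}
\caption{The first row gives additive errors, and the others give numbers of records. We treat $\eps,\gamma,r$ as constants.}
\label{tab}
\end{table}

(i) We characterize efficient private synthetic data over universes of polynomial size (Theorem~\ref{thm:equiv}). A private synthesizer for $\cQ$ on $n$ records yields an efficient two-sample tester for $\cQ$ with $O(n\log|\cU|)$ samples. Conversely, every efficient tester yields an efficient private synthesizer, at a polynomial cost in records.

(ii) For \kmeans and \kmedian, an efficient private $(1\pm\gamma)$-coreset must have additive error $k^{(1/2-o(1))\log_2(1/\gamma)}$, where $o(1)$ vanishes with $\gamma$ (Theorem~\ref{thm:coreset}). So no bound of the form $f(\gamma)\cdot(kd\log n)^{O(1)}$ is attainable, even if the exponent of the running time may depend on $\gamma$. This concerns summaries of all clustering costs. It is not a lower bound for finding one good set of centers.

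(iii) For arbitrary summaries, we turn an efficient private mechanism on $n$ records into short certificates of unsatisfiability for random formulas with slightly more than $n^2$ equations (Theorem~\ref{thm:core}). The summary need only be accurate on each query separately, and decoding it may take unbounded time.

\paragraph{Overview of the Framework.}
Every lower bound has the same three steps.

(i) Encoding: we map equations to records, so that an assignment satisfying many equations becomes a query with an unusually large answer.

(ii) Resampling: we run the mechanism on random subsamples of the given formula. If the formula is random, privacy forces the output distribution to be close to the one obtained from fresh random equations. If the formula is highly satisfiable, accuracy forces the two distributions apart.

(iii) Comparison: we decide which case holds. Synthetic data can be shortened to $O(\log k)$ bits, and then both distributions can be estimated outright. For arbitrary summaries, closeness of two samplable distributions still has a short certificate.

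The reduction never finds or evaluates the query that separates the two cases.

\paragraph{Applications.}
For graphs, nearly linear additive error in polynomial time was achieved recently~\cite{EKK26}. We show that this fails for hypergraphs from rank $4$ onward, and we determine the right exponent for each rank (Theorem~\ref{thm:cuts}). We also obtain hardness for marginals, parities and halfspaces with no restriction on the output (Theorem~\ref{thm:marginals}).

\paragraph{Organization.}
Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:core} presents the main reduction, Section~\ref{sec:coreset} treats clustering, and Section~\ref{sec:apps} contains the other applications. Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\TV$, $\KL$ and $I(\cdot\,;\cdot)$ for total variation distance, relative entropy and mutual information, with natural logarithms. A \emph{query} is a function $q:\cU\to[0,1]$. Its average on a dataset $X\in\cU^n$ is $q(X)$, and its mean under a distribution $D$ is $q(D)$.

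\paragraph{Differential Privacy (DP).}
Two datasets in $\cU^n$ are neighbors if they differ in one record. A mechanism $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(X)\in S]\le e^\eps\Pr[\cM(X')\in S]+\delta$ for all neighbors $X,X'$ and all sets $S$. It is \emph{$\eps$-DP} if $\delta=0$. Throughout, $\eps>0$ is an arbitrary constant, and \emph{private} means $(\eps,\delta)$-DP with $\delta=o(1/(n\log n))$. Mechanisms that are private under adding or removing a record, as in~\cite{GKM20}, are also private in this sense.

\paragraph{Summaries and Coresets.}
A mechanism $\cM$ \emph{answers $\cQ$ within $\alpha$} if there is a function $\Ans$, not necessarily efficient, such that for each $X$ and each $q\in\cQ$ we have $|\Ans(\cM(X),q)-q(X)|\le\alpha$ with probability at least $0.9$.

For points $y$ with weights $w_y\ge0$ and a set $C$ of centers, the clustering cost is $\sum_y w_y\min_{c\in C}\|y-c\|^p$. The cases $p=1$ and $p=2$ are \kmedian and \kmeans. Input points have weight one and lie in the unit ball of $\R^d$.

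\begin{definition}[Coreset]
A weighted set $X'\subseteq\R^d$ is a \emph{$(\gamma,t)$-coreset} of $X$ if
\[
|\cost_{X'}(C)-\cost_X(C)|\le\gamma\cdot\cost_X(C)+t
\]
for every set $C$ of at most $k$ centers in the unit ball.
\end{definition}

Restricting the centers to the unit ball only strengthens our lower bounds.

\paragraph{Random XOR.}
An $r$-XOR \emph{equation} on $k$ variables consists of distinct indices $i_1,\dots,i_r\in[k]$ and a sign $b$. An assignment $z\in\{\pm1\}^k$ satisfies it if $z_{i_1}\cdots z_{i_r}=b$. The \emph{value} of a formula is the largest fraction of its equations that one assignment satisfies. A \emph{random} formula has independent uniform equations.

A \emph{refuter} for $m(k)$ equations is a randomized polynomial-time algorithm with two properties for all large $k$. It accepts a random formula with probability at least $2/3$, and it accepts each formula of value at least $3/4$ with probability at most $1/3$. A \emph{nondeterministic refuter} is a family of polynomial-size nondeterministic circuits that accepts at least $2/3$ of all formulas and none of value at least $3/4$.

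\begin{hypothesis}\label{hyp:A}
For every even $r\ge4$ and every $s<r/2$, there is no refuter for $r$-XOR with $\lceil k^s\rceil$ equations.
\end{hypothesis}

\begin{hypothesis}\label{hyp:B}
There is $c_0>0$ such that, for every large even $r$, there is no nondeterministic refuter for $r$-XOR with $\lceil k^{c_0r}\rceil$ equations.
\end{hypothesis}

Assumptions like Hypothesis~\ref{hyp:A} go back to~\cite{Fei02,Ale03}, and have been used for lower bounds in learning~\cite{DLS13,Dan16,BM16}. It follows from the hardness of sparse learning parity with noise at the same density. The threshold $k^{r/2}$ is attained by known algorithms~\cite{AOW15} and is optimal for the sum-of-squares hierarchy~\cite{KMOW17}.

Hypothesis~\ref{hyp:B} allows far fewer equations but a stronger adversary. Assumptions of this kind appear in~\cite{Rud97,CL24}. Known nondeterministic certificates, which originate in~\cite{FKO06}, need $k^{r/2-O(1)}$ equations.

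\section{From Private Release to Refutation}\label{sec:core}

\begin{definition}[Encoding]
An \emph{encoding} of $r$-XOR with constant \emph{strength} $\Delta>0$ consists of a randomized $\poly(k)$-time map $\Enc$ from equations to records and a query $f_z$ for each assignment $z$. For every equation $e$ and every $z$, we require
\[
\bigl|\,\E f_z(\Enc(e))-\Delta\cdot\bone[z\text{ satisfies }e]\,\bigr|\le\Delta/100.
\]
\end{definition}

\begin{theorem}\label{thm:core}
Fix $r$, $s>0$ and an encoding of strength $\Delta$. Let $n=n(k)$ be efficiently computable, with $k^{\Omega(1)}\le n\le O(k^s)$. Suppose that a private $\poly(k)$-time mechanism on $n$ records answers $\{f_z\}$ within $\Delta/10$.
\begin{enumerate}
\item[(a)] If it has only $\poly(k)$ possible outputs, then for every $s'>s$ there is a refuter for $r$-XOR with $\lceil k^{s'}\rceil$ equations.
\item[(b)] Whatever its output, for every $s'>2s$ there is a nondeterministic refuter for $r$-XOR with $\lceil k^{s'}\rceil$ equations.
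\end{enumerate}
\end{theorem}

\subsection{Resampling from a Small Pool}

Let $\cM:\cU^n\to\cY$ be a mechanism, with $\cU$ and $\cY$ finite. For a distribution $D$, let $\mu_D$ be the law of $\cM(X)$ for $X\sim D^n$. A \emph{pool} is an $n\times B$ array $P$ of records. Let $\mu_P$ be the law of $\cM(X)$ when each $X_i$ is an independent uniform entry of row $i$ of $P$.

\begin{lemma}[Resampling]\label{lem:resample}
If $\cM$ is $(\eps,\delta)$-DP with $\delta\le1/2$, and the entries of $P$ are drawn independently from $D$, then
\[
\E_P\KL(\mu_P\,\|\,\mu_D)\le\frac{16e^\eps}{B}\min\{2n,\ln|\cY|\}+n\delta\,(48e^\eps+\ln|\cU|).
\]
\end{lemma}

So one modest pool lets us sample as often as we like from a distribution close to $\mu_D$. Privacy is essential here. If $\cM$ outputs its first record, then $\mu_P$ is supported on $B$ points.

The bound with $2n$ is a form of the known fact that DP, amplified to $\eps\approx1/\sqrt n$, makes the output distribution insensitive to redrawing the sample~\cite{CLNRW16,NRW19,BGH23}. That route needs a pool of quadratic size. The bound with $\ln|\cY|$ needs only a nearly linear pool when the output is short, and it is the source of our tight exponents. The proof shows that hiding each record among $B-1$ decoys divides the information leaked about it by $\Omega(B)$.

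\subsection{Shortening Synthetic Data}

Sampling gives synthetic data the short output that Theorem~\ref{thm:core}(a) requires. Since this is post-processing, privacy is preserved.

\begin{lemma}\label{lem:short}
Let $V$ be finite, let $\Lambda\ge1$, and let $w\in\R_{\ge0}^V$ have total weight at most $\Lambda$. Draw $L=\lceil11\Lambda^4/\alpha^2\rceil$ independent symbols, each equal to $y\in V$ with probability $w_y/\Lambda$ and blank otherwise. For each $g:V\to[-\Lambda,\Lambda]$, these symbols give an estimate of $\sum_yw_yg(y)$ that is within $\alpha$ with probability $0.99$.
\end{lemma}

\begin{proof}
Let $g$ be zero on the blank symbol, and average $\Lambda g$ over the symbols. By Hoeffding's inequality, the failure probability is at most $2\exp(-L\alpha^2/(2\Lambda^4))<0.01$.
\end{proof}

\subsection{Encoding Equations as Records}\label{sec:enc}

Let $r$ be even. A \emph{literal} is a pair $(i,\sigma)\in[k]\times\{\pm1\}$, and $L_z=\{(i,z_i):i\in[k]\}$ is the set of literals that $z$ makes true. Given an equation $(i_1,\dots,i_r;b)$, choose signs $\sigma_1,\dots,\sigma_r$ uniformly subject to having product $b$. The record is the \emph{clause} $u=\{(i_1,\sigma_1),\dots,(i_r,\sigma_r)\}$. Let $q_z(u)=\bone[u\cap L_z=\emptyset]$.

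\begin{lemma}\label{lem:enc}
This map is an encoding of strength $2^{1-r}$ with the queries $q_z$, of strength $2^{2-r}$ with the queries $q_z+q_{-z}$, and of strength $1$ with the queries $\bone[\,|u\cap L_z|\text{ is even}\,]$.
\end{lemma}

\begin{proof}
We have $q_z(u)=1$ exactly when $\sigma_j=-z_{i_j}$ for all $j$. As $r$ is even, this sign pattern is among the $2^{r-1}$ allowed ones exactly when $z$ satisfies the equation. The same holds for $-z$, and the two patterns differ. Finally, $|u\cap L_z|$ is even exactly when $\prod_j\sigma_j=\prod_jz_{i_j}$.
\end{proof}

\section{Private Coresets for \kmeans and \kmedian}\label{sec:coreset}

\begin{theorem}\label{thm:coreset}
Let $r\ge4$ be even and let $\gamma=2^{-r-8}/r$. There is $d_0=O(\gamma^{-2}\log k)$ such that the following hold for both \kmeans and \kmedian, in any dimension $d_0\le d\le\poly(k)$, on inputs of $n=\lceil k^s\rceil$ points.
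\begin{enumerate}
\item[(a)] Assume Hypothesis~\ref{hyp:A}. If $0<s<r/2$, no private polynomial-time algorithm outputs a $(\gamma,\gamma n)$-coreset with probability $0.99$.
\item[(b)] Assume Hypothesis~\ref{hyp:B}. If $r$ is large and $0<s<c_0r/2$, no private polynomial-time algorithm outputs a summary from which, for each $C$, one can estimate $\cost_X(C)$ within $\gamma\cost_X(C)+\gamma n$ with probability $0.9$.
\end{enumerate}
\end{theorem}

For any small $\gamma$ we may take $r=\log_2(1/\gamma)-O(\log\log(1/\gamma))$, which gives the bound in the introduction.

To prove the theorem, we represent literals by nearly orthogonal unit vectors, and a clause by the average of its literals. An assignment $z$ opens the $k$ centers in $L_z$. A clause is noticeably closer to these centers if it contains one of them, so the clustering cost reveals $q_z$. The coreset may contain arbitrary points of $\R^d$, but we can round them to a grid of size $\poly(k)$ and then apply Lemma~\ref{lem:short}.

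The obstacle is purely computational, as a standard use of the Exponential Mechanism~\cite{MT07} shows.

\begin{proposition}\label{prop:exp}
With unbounded time, an $\eps$-DP algorithm can output a $(\gamma,t)$-coreset with probability $0.99$, where $t=k\cdot\poly(d,\log(nk),1/\gamma)/\eps$.
\end{proposition}

\section{Applications}\label{sec:apps}

\subsection{Synthetic Data and Two-Sample Testing}

Let $\cQ$ be a finite family of queries on a universe of size $N\ge2$, and let $d_\cQ(D,D')=\max_{q\in\cQ}|q(D)-q(D')|$. An \emph{$\alpha$-synthesizer} maps each $X\in\cU^n$ to a distribution on $\cU$ that, with probability $0.99$, is within $\alpha$ of $X$ in $d_\cQ$. An \emph{$\alpha$-tester} receives $m$ samples from each of two unknown distributions $D,D'$. With probability $2/3$, it must accept if $D=D'$ and reject if $d_\cQ(D,D')\ge\alpha$. It need not be private.

\begin{theorem}\label{thm:equiv}
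Fix $\eps,\alpha>0$. There is a constant $c>0$ such that the following hold for every $\cQ$.
\begin{enumerate}
\item[(a)] An $(\eps,\delta)$-DP $\alpha$-synthesizer on $n\ge3/\alpha^2$ records, with $\delta\le c/(n\ln N)$, yields a $7\alpha$-tester with $O(n\log N)$ samples.
\item[(b)] An $\alpha$-tester with $m$ samples yields an $\eps$-DP $2\alpha$-synthesizer on $n=\poly(m,\log N,\log|\cQ|)$ records.
\end{enumerate}
Both reductions use the given algorithm as a black box and take $\poly(N,n)$ steps.
\end{theorem}

Neither reduction evaluates a query, so $\cQ$ may be exponentially large. Gupta et al.~\cite{GHRU11} proved a related equivalence, between release and agnostic learning, in the statistical query model. Theorem~\ref{thm:equiv} places no restriction on how the algorithms access their data.

Part (a) follows from Lemmas~\ref{lem:resample} and~\ref{lem:short}. Part (b) combines three known ideas: multiplicative weights~\cite{HR10}, the hybrid argument that turns refutation into learning~\cite{Vad17b,KL18}, and Sample and Aggregate~\cite{NRS07}.

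\subsection{Hypergraph Cuts}

Here each of the $n$ records is a hyperedge containing at most $r$ of the $v$ vertices. For a vertex set $S$, let $\cut(S)$ be the total weight of the hyperedges that meet both $S$ and its complement. A synthetic hypergraph is a nonnegative weighting of the hyperedges of size at most $r$.

\begin{theorem}\label{thm:cuts}
Fix $r\ge4$, and let $h=\lfloor r/2\rfloor$ and $\gamma=2^{-r-3}$.
\begin{enumerate}
\item[(a)] For $0<\delta\le1/2$, a polynomial-time $(\eps,\delta)$-DP algorithm outputs a synthetic hypergraph that, with probability $0.99$, has error $O(\sqrt{nv^h}\log^2(v/\delta))$ on all cuts. This is at most $\gamma n$ once $n$ is a large multiple of $v^h\log^4(v/\delta)$.
\item[(b)] Assume Hypothesis~\ref{hyp:A}. If $n=\lceil v^s\rceil$ with $0<s<h$, no private polynomial-time algorithm outputs a synthetic hypergraph that, with probability $0.99$, has error at most $\gamma n$ on all cuts.
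\item[(c)] Assume Hypothesis~\ref{hyp:B}. If $r$ is large and $n=\lceil v^s\rceil$ with $0<s<c_0h$, no private polynomial-time mechanism answers the queries $\cut(S)/n$ within $\gamma$.
\end{enumerate}
\end{theorem}

Every cut has at most $n$ hyperedges. So (b) also shows that allowing a multiplicative error of $1\pm\gamma/2$ still leaves additive error $v^{h-o(1)}$. With unbounded time, additive error $\tilde O(v)$ suffices (Appendix~\ref{app:coreset}).

\subsection{Marginals, Parities and Halfspaces}

Let $S\subseteq[d]$. On records in $\{0,1\}^d$, the \emph{marginal} for $S$ counts the records that vanish on $S$, and the \emph{parity} for $S$ counts those with an even number of ones in $S$. On records in $\{-d,\dots,d\}^d$, the \emph{halfspace} for $w\in\{\pm1\}^d$ counts the records $x$ with $\langle w,x\rangle>0$. With unbounded time, each family can be answered privately within $\alpha$ from $\poly(d/\alpha)$ records~\cite{BLR08}.

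\begin{theorem}\label{thm:marginals}
Assume Hypothesis~\ref{hyp:B}, fix $a\ge1$, and let $n=\lceil d^a\rceil$. There is a constant $\alpha=2^{-O(a)}$ such that no private polynomial-time mechanism answers all marginals within $\alpha$. Moreover, no such mechanism answers all parities, or all halfspaces, within $0.1$.
\end{theorem}

\section{Conclusion and Open Questions}\label{sec:conc}

An efficient private summary yields an efficient test, or a short certificate, for a problem that does not mention privacy. Several gaps remain.

The exponent of $k$ for efficient coresets lies between $\Omega(\log(1/\gamma))$ and $\poly(1/\gamma)$, and we do not know which is right. Our bounds for arbitrary summaries need Hypothesis~\ref{hyp:B} and lose a square root. It would be valuable to base them on Hypothesis~\ref{hyp:A} when decoding is efficient. Finally, our hard marginals involve $d/2$ attributes, so the case of marginals of constant width is not addressed.

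\appendix
\section*{Appendix}

Appendix~\ref{app:core} proves the main reduction, and Appendix~\ref{app:coreset} treats coresets. Appendices~\ref{app:equiv}, \ref{app:cuts} and~\ref{app:marg} cover the three applications.

\section{From Private Release to Refutation}\label{app:core}

\subsection{Resampling: Proof of Lemma~\ref{lem:resample}}

Write
\[
\chi^2(\rho\,\|\,\nu)=\sum_y\frac{(\rho(y)-\nu(y))^2}{\nu(y)},\qquad
H^2(\rho,\nu)=\sum_y\bigl(\sqrt{\rho(y)}-\sqrt{\nu(y)}\bigr)^2.
\]
We use the standard facts that $H$ is a metric, that $H^2\le\KL\le\chi^2$, and that $H^2\le2\TV\le2$. If $\rho\le K\nu$ pointwise for some $K\ge1$, then $(\sqrt\rho+\sqrt\nu)^2\le4K\nu$, and hence
\begin{equation}\label{eq:chi}
\chi^2(\rho\,\|\,\nu)\le4K\,H^2(\rho,\nu).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Let $P_i$ be row $i$ of the pool, let $X_i$ be the entry chosen from it, and let $Y=\cM(X)$. Then $X\sim D^n$, so the quantity to be bounded is $I(P;Y)$. The row $P_i$ is independent of $(P_{<i},X_{<i})$. Also, given $X_{<i}$, the rows $P_{<i}$ are independent of $(P_i,Y)$. Therefore
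\begin{equation}\label{eq:chain}
I(P;Y)=\sum_iI(P_i;Y\mid P_{<i})\le\sum_iI(P_i;Y\mid P_{<i},X_{<i})=\sum_iI(P_i;Y\mid X_{<i}).
\end{equation}

\emph{Separating the $\delta$ part.}
Fix $i$, and condition on a value of $X_{<i}$ until the last step. Let $\nu_u$ be the law of $Y$ given $X_i=u$, and let $\nu=\E_{u\sim D}\nu_u$. Averaging the DP inequality gives $\nu_u(S)\le e^\eps\nu(S)+\delta$ for all $S$. So the pointwise minimum of $\nu_u$ and $e^\eps\nu$ has mass at least $1-\delta$. Let $\nu'_u$ be this minimum, normalized. With $K=2e^\eps$, we get
\[
\nu'_u\le K\nu\qquad\text{and}\qquad\nu_u=(1-\delta)\nu'_u+\delta\nu''_u
\]
for some distribution $\nu''_u$.

We may thus generate $Y$ using an independent bit $F$ with mean $\delta$. We draw from $\nu'_{X_i}$ if $F=0$, and from $\nu''_{X_i}$ if $F=1$. In the second case, $Y$ depends on $P_i$ only through $X_i$, so it carries at most $\ln|\cU|$ information about $P_i$. Hence
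\[
I(P_i;Y)\le I(P_i;Y\mid F)\le I(P_i;Y\mid F=0)+\delta\ln|\cU|.
\]

\emph{Averaging over one row.}
Given $P_i$ and $F=0$, the law of $Y$ is $\bar\nu=\frac1B\sum_{j=1}^B\nu'_{P_{ij}}$. This is an average of $B$ independent terms with mean $\nu'=\E_u\nu'_u$. Mutual information is at most the expected relative entropy to any fixed distribution. Splitting $\chi^2$ into squared bias and variance, we obtain
\[
I(P_i;Y\mid F=0)\le\E\,\chi^2(\bar\nu\,\|\,\nu)\le\chi^2(\nu'\,\|\,\nu)+\frac1B\,\E_u\chi^2(\nu'_u\,\|\,\nu).
\]
Both $\TV(\nu'_u,\nu_u)$ and $\TV(\nu',\nu)$ are at most $\delta$. By~\eqref{eq:chi} and the triangle inequality for $H$,
\[
\chi^2(\nu'\,\|\,\nu)\le8K\delta,\qquad\chi^2(\nu'_u\,\|\,\nu)\le8K\,H^2(\nu_u,\nu)+16K\delta.
\]
Altogether,
\begin{equation}\label{eq:row}
I(P_i;Y)\le\frac{8K}{B}\,\E_uH^2(\nu_u,\nu)+\delta\,(24K+\ln|\cU|).
\end{equation}

\emph{Summing over rows.}
Let $h_i$ be the average of $\E_uH^2(\nu_u,\nu)$ over $X_{<i}$. Then $h_i\le2$. Since $H^2\le\KL$, also $h_i\le I(X_i;Y\mid X_{<i})$. These informations sum to $I(X;Y)\le\ln|\cY|$. Thus $\sum_ih_i\le\min\{2n,\ln|\cY|\}$, and substituting~\eqref{eq:row} into~\eqref{eq:chain} completes the proof.
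\end{proof}

\subsection{Putting Things Together}

For part (b) we use the following known theorem. It holds because the problem has a statistical zero-knowledge proof, and hence an Arthur--Merlin protocol. Drucker~\cite{Dru15} used it in a similar way, to extract certificates from the stability of compression algorithms.

\begin{theorem}[\cite{SV03,For87,AH91}]\label{thm:sd}
There are polynomial-size nondeterministic circuits that, given two circuits sampling distributions $\mu$ and $\mu'$, accept if $\TV(\mu,\mu')<1/3$ and reject if $\TV(\mu,\mu')>2/3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $\cM$ take $n$ equations, encode them independently, and run the given mechanism. Then $\cM$ is private, and its universe $\cU$ of equations has $\ln|\cU|=O(\log n)$. Let $D$ be uniform on $\cU$.

Given a formula with $m=\lceil k^{s'}\rceil$ equations, let $B=\lfloor m/n\rfloor$ and arrange the first $nB$ equations as a pool $P$. Both $\mu_P$ and $\mu_D$ can be sampled in polynomial time, up to a negligible error from using fair coins.

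\emph{Random formulas.}
In case (a) we have $\ln|\cY|/B\to0$, and in case (b) we have $n/B\to0$. In both cases $n\delta\log n\to0$. So Lemma~\ref{lem:resample} gives $\E_P\KL(\mu_P\,\|\,\mu_D)=o(1)$. By the inequalities of Pinsker and Markov, $\TV(\mu_P,\mu_D)\le0.1$ with probability $1-o(1)$.

\emph{Formulas of high value.}
Suppose that $z$ satisfies at least $3/4$ of the equations. We discarded $o(m)$ equations, so $z$ satisfies at least a $3/4-o(1)$ fraction of $P$. Let $X$ be the encoded dataset. Its records are independent in both experiments. When sampling from $P$, we have $\E f_z(X)\ge(0.74-o(1))\Delta$. When sampling from $D$, we have $\E f_z(X)\le0.51\Delta$.

By Hoeffding's inequality, $f_z(X)$ is within $0.01\Delta$ of its mean with probability $1-o(1)$. So the event $\Ans(Y,f_z)>0.625\Delta$ has probability at least $0.9-o(1)$ for $Y\sim\mu_P$, and at most $0.1+o(1)$ for $Y\sim\mu_D$. Thus $\TV(\mu_P,\mu_D)\ge0.8-o(1)$.

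\emph{Comparison.}
In case (a), draw $k|\cY|$ samples from each distribution. Each empirical distribution is at expected distance at most $1/\sqrt k$ from the true one. Accepting when the two empirical distributions are within $1/2$ of each other gives a refuter. In case (b), apply Theorem~\ref{thm:sd} to the two samplers.
\end{proof}

\section{Coresets for \kmeans and \kmedian}\label{app:coreset}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Choose unit vectors $e_\ell\in\R^{d_0}\subseteq\R^d$, one for each of the $2k$ literals, with pairwise inner products in $[-\gamma,\gamma]$. Normalized random sign vectors have this property for some $d_0=O(\gamma^{-2}\log k)$, and the method of conditional expectations finds such vectors in polynomial time. Map a clause $u$ to the point $x_u=\frac1r\sum_{\ell\in u}e_\ell$ of the unit ball, and let $C_z=\{e_\ell:\ell\in L_z\}$.

\emph{The cost reveals $q_z$.}
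We have $\|x_u\|^2=1/r\pm\gamma$ and $\langle x_u,e_\ell\rangle=\bone[\ell\in u]/r\pm\gamma$. So the squared distance from $x_u$ to $C_z$ is $1+1/r\pm3\gamma$ if $q_z(u)=1$, and $1-1/r\pm3\gamma$ otherwise. Let $a_\pm=(1\pm1/r)^{p/2}$. For $p\in\{1,2\}$ we have $a_+-a_-\ge1/r$, and
\begin{equation}\label{eq:cost}
\frac1n\cost_X(C_z)=a_-+(a_+-a_-)\,q_z(X)\pm4\gamma.
\end{equation}
In particular $\cost_X(C_z)\le2n$. An estimate of $\cost_X(C_z)$ within $28\gamma n$ therefore determines $q_z(X)$ within $32r\gamma=2^{-r-3}$. This is less than a tenth of the strength $2^{1-r}$ in Lemma~\ref{lem:enc}.

\emph{Part (b).}
The assumed summary estimates $\cost_X(C_z)$ within $3\gamma n$. Theorem~\ref{thm:core}(b) with $s'=c_0r$ then contradicts Hypothesis~\ref{hyp:B}.

\emph{Part (a).}
We post-process the output so that it has $\poly(k)$ possible values. Suppose it is a $(\gamma,\gamma n)$-coreset $X'$, with weights $w_y$. Then
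\begin{equation}\label{eq:mass}
\sum_yw_y\|y\|^p\le2n\qquad\text{and}\qquad\sum_yw_y\le5n.
\end{equation}
The first bound comes from a single center at the origin. For the second, take a unit vector $e$. Each of the single centers $e$ and $-e$ has cost at most $5n$ on $X'$, while $\|y-e\|^p+\|y+e\|^p\ge2$ for every $y$. If~\eqref{eq:mass} fails, we output a fixed symbol.

Let $g_z(y)=\min_{c\in C_z}\|y-c\|^p-\|y\|^p$, so that
\[
\cost_{X'}(C_z)=\sum_yw_y\|y\|^p+\sum_yw_yg_z(y).
\]
The function $g_z$ is $2$-Lipschitz. For $p=1$ we have $|g_z|\le1$, and for $p=2$ we have $g_z(y)=1-2\max_{c\in C_z}\langle y,c\rangle$. We now perform four steps, none of which depends on $z$.
\begin{enumerate}
\item Output $\sum_yw_y\|y\|^p$, rounded to a multiple of $\gamma n$. This has $O(1/\gamma)$ possible values and causes error at most $\gamma n$.
\item Delete the points with $\|y\|>1/\gamma$. On them $|g_z(y)|\le3\gamma\|y\|^p$, so by~\eqref{eq:mass} the error is at most $6\gamma n$.
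\item Replace the last $d-d_0$ coordinates of each point by their norm, which leaves $g_z$ unchanged. Round the result to the grid of spacing $\gamma/\sqrt{d_0+1}$ in $\R^{d_0+1}$. Each point moves by at most $\gamma$, so the error is at most $10\gamma n$. By a volume bound, the set $V$ of possible grid points has size $O(1/\gamma^2)^{d_0+1}=\poly(k)$.
\item Apply Lemma~\ref{lem:short} to the weights $w/n$ on $V$, with $\Lambda=4/\gamma$ and $\alpha=\gamma$, and output the $O_\gamma(1)$ symbols. For each $z$, the error is at most $\gamma n$ with probability $0.99$.
\end{enumerate}
Including the error $3\gamma n$ of the coreset, the output determines $\cost_X(C_z)$ within $21\gamma n$ with probability $0.98$. Theorem~\ref{thm:core}(a) with $s<s'<r/2$ now contradicts Hypothesis~\ref{hyp:A}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Every $X$ has a $(\gamma,0)$-coreset of $k\cdot\poly(d,\log k,1/\gamma)$ points in the unit ball~\cite{CSS21}. As in~\eqref{eq:mass}, its total weight is $O(n)$. Rounding coordinates and weights to inverse polynomial precision gives a $(\gamma,1)$-coreset. It belongs to a data-independent family $\mathcal S$ with $\log|\mathcal S|=k\cdot\poly(d,\log(nk),1/\gamma)$.

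Give $X'\in\mathcal S$ the loss $\max_C\{|\cost_{X'}(C)-\cost_X(C)|-\gamma\cost_X(C)\}$. Each input point contributes at most $4$ to any cost, so the loss has sensitivity at most $8$. With probability $0.99$, the Exponential Mechanism returns a set of loss $1+O(\log|\mathcal S|/\eps)$.
\end{proof}

The same argument applies to hypergraphs, which have cut sparsifiers with $O(v(r+\log v)/\gamma^2)$ hyperedges~\cite{KK15}. It gives multiplicative error $1\pm\gamma$ with additive error $\tilde O(v)$.

\section{Synthetic Data and Two-Sample Testing}\label{app:equiv}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(a)]
Let $\cM$ run the synthesizer and then apply Lemma~\ref{lem:short} with $\Lambda=1$. Its range has size $|\cY|=N^{O(1/\alpha^2)}$.

Fix $q\in\cQ$ and let $X\sim D^n$. As $n\ge3/\alpha^2$, we have $|q(X)-q(D)|\le\alpha$ with probability $0.99$. So $\cM(X)$ determines $q(D)$ within $3\alpha$ with probability $0.97$. Consequently, $d_\cQ(D,D')\ge7\alpha$ implies $\TV(\mu_D,\mu_{D'})\ge0.94$. If $D=D'$, then $\mu_D=\mu_{D'}$.

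Arrange the two samples as pools $P$ and $P'$. For a suitable $B=O(\ln|\cY|)$ and small enough $c$, Lemma~\ref{lem:resample} and Pinsker's inequality give $\E\TV(\mu_P,\mu_D)\le0.01$, and likewise for $P'$. With probability $0.8$, both distances are at most $0.1$. Then $\TV(\mu_P,\mu_{P'})$ is at most $0.2$ if $D=D'$, and at least $0.74$ if $d_\cQ(D,D')\ge7\alpha$. Using $O(|\cY|)$ runs of $\cM$ on each pool, we tell these cases apart with probability $0.95$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(b)]
Increasing $m$ by a constant factor, assume that the tester errs with probability at most $\beta=0.001$. Let $T(\cdot\,;\cdot)\in\{0,1\}$ indicate that it rejects. Let $D$ be the uniform distribution on the input records. Set
\[
\eta=\frac\beta m,\qquad R=\Bigl\lceil\frac{\ln N}{\eta^2}\Bigr\rceil,\qquad L=\Bigl\lceil\frac{\ln(400|\cQ|)}{2\alpha^2}\Bigr\rceil,\qquad n=2mG,
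\]
where $G$ is the least integer with $G\ge2\eta R(mR+L)/\eps$ and $n\ge4m^3/\beta$. In each round $j=1,\dots,R$, do the following.
\begin{enumerate}
\item Define $\pi_j(u)\propto\exp(-\eta\sum_{j'<j}h_{j'}(u))$, and draw $b_1,\dots,b_m$ independently from $\pi_j$.
\item Choose $i\in[m]$ uniformly. Shuffle the records afresh, and split them into $G$ blocks $(A^g,a^g)\in\cU^m\times\cU^m$.
\item For each $u\in\cU$, let $h_j(u)=\frac1G\sum_{g=1}^GT(A^g;\,b_1,\dots,b_{i-1},u,a^g_{i+1},\dots,a^g_m)$.
\end{enumerate}
Finally, choose a uniform round $j^*$ and output the empirical distribution of $L$ draws from $\pi_{j^*}$.

\emph{Privacy.}
Fix the shuffles, the indices $i$ and $j^*$, and the coins of the tester. Regard all $mR+L$ draws as published. Given the earlier draws, replacing a record affects one block per round, so it changes $\sum_{j'<j}h_{j'}(u)$ by at most $R/G$. Each draw is therefore $(2\eta R/G)$-DP. By composition, the algorithm is $\eps$-DP.

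\emph{Accuracy.}
Condition on the rounds before $j$. Let $\theta_i$ be the rejection probability when the first sample comes from $D^m$ and the second from $\pi_j^i\times D^{m-i}$. If each block consisted of independent draws from $D$, then the expectation of $h_j(\pi_j)-h_j(D)$ would be
\[
\frac1m\sum_{i=1}^m(\theta_i-\theta_{i-1})=\frac{\theta_m-\theta_0}m.
\]
A block is within distance $2m^2/n$ of independent draws, so the true expectation differs from this by at most $4m^2/n\le\beta/m$. Let $F_j$ indicate that $d_\cQ(\pi_j,D)\ge\alpha$. Then $\theta_0\le\beta$ and $\theta_m\ge(1-\beta)F_j$. Removing the conditioning,
\[
\E[h_j(\pi_j)-h_j(D)]\ge\frac{(1-\beta)\E F_j-2\beta}m.
\]
On the other hand, the regret bound for multiplicative weights holds for any losses in $[0,1]$, and it gives
\[
\frac1R\sum_j\bigl(h_j(\pi_j)-h_j(D)\bigr)\le\frac{\ln N}{\eta R}+\eta\le\frac{2\beta}m.
\]
Hence $\E F_{j^*}\le4\beta/(1-\beta)<0.005$. By Hoeffding's inequality and a union bound over $\cQ$, the output is within $\alpha$ of $\pi_{j^*}$ except with probability $0.005$.
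\end{proof}

\section{Hypergraph Cuts}\label{app:cuts}

The upper bound reduces to graphs, by the flattening that is standard in refutation algorithms.

\begin{theorem}[\cite{EKKL20}]\label{thm:ekkl}
Let $0<\eps,\delta\le1/2$, and call two weighted graphs neighbors if one edge weight differs by at most $1$. There is a polynomial-time $(\eps,\delta)$-DP algorithm that, given a graph with $v'$ vertices and total weight at most $W$, outputs a graph whose largest cut error has expectation $O(\sqrt{Wv'/\eps}\log^2(v'/\delta))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
\emph{Part (a).}
For a weighted hypergraph $X$, define a graph $G(X)$ whose $O(v^h)$ vertices are the sets of at most $h$ original vertices. Take each hyperedge $e$ and each nonempty $T\subseteq e$ of even size, and split $T$ into two equal halves in a fixed way. Join the halves by an edge whose weight is $2^{2-|e|}$ times that of $e$. The map $G$ is linear, and it at most doubles the total weight.

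For a vertex set $S$, let $S^*$ consist of the sets that meet $S$ in an odd number of vertices. The edge for $T$ crosses $S^*$ exactly when $|T\cap S|$ is odd. This holds for $2^{|e|-2}$ of the even subsets of $e$ if $S$ cuts $e$, and for none otherwise. So $\cut_X(S)=\cut_{G(X)}(S^*)$.

Replacing a record changes at most $2^r$ edge weights, each by at most $1$. By group privacy, Theorem~\ref{thm:ekkl} applies after scaling $\eps$ and $\delta$ by constants. With probability $0.99$ it releases a graph $G'$ with cut error $t=O(\sqrt{nv^h}\log^2(v/\delta))$.

It remains to convert $G'$ into a hypergraph. For a graph with signed weights, the largest absolute cut value is within a constant factor of the cut norm of its adjacency matrix. That norm is in turn within a constant factor of a norm $\|\cdot\|_*$ computable by semidefinite programming~\cite{AN06}. Minimize the convex function $\|G(X')-G'\|_*$ over synthetic hypergraphs $X'$ of total weight $n$, up to additive error $1$. The input $X$ attains $O(t)$. So the resulting $X'$ has $\|G(X')-G(X)\|_*=O(t)$, and hence error $O(t)$ on all cuts.

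\emph{Parts (b) and (c).}
Use $2h$-XOR with $v=2k$. The vertices are the literals, and the hyperedges are the clauses. A clause $u$ is uncut by $L_z$ exactly when $q_z(u)+q_{-z}(u)=1$. By Lemma~\ref{lem:enc}, it suffices to estimate $\cut_X(L_z)/n$ within $2^{2-2h}/10$, which exceeds $2\gamma$. Part (c) now follows from Theorem~\ref{thm:core}(b) with $s'=2c_0h$.

For (b), delete from the output all hyperedges of size less than two. A uniformly random $S$ cuts each remaining hyperedge with probability at least $1/2$. So an accurate output has total weight at most $4n$; if the weight is larger, return a fixed symbol. Divide the weights by $n$ and apply Lemma~\ref{lem:short} with $\Lambda=4$ and $\alpha=\gamma$. The result has $\poly(k)$ possible values, and it determines $\cut_X(L_z)/n$ within $2\gamma$ with probability $0.98$. Apply Theorem~\ref{thm:core}(a) with $s<s'<h$.
\end{proof}

\section{Marginals, Parities and Halfspaces}\label{app:marg}

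\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
\emph{Marginals and parities.}
Let $d=2k$, and represent a clause by its indicator vector. The marginal for $L_z$ is $q_z$, and the parity for $L_z$ is the third query of Lemma~\ref{lem:enc}. Choose an even $r=O(a)$ that is large enough for Hypothesis~\ref{hyp:B} and satisfies $c_0r>2a$. Theorem~\ref{thm:core}(b) with $s=a$ and $s'=c_0r$ rules out error $\alpha=2^{1-r}/10$ for marginals, and error $0.1$ for parities.

\emph{Halfspaces.}
We use the idea of Daniely~\cite{Dan16} of representing a parity, on most inputs, by the sign of a low-degree polynomial. Let $J$ be the set of integers within $2\sqrt r$ of $r/2$. Define
\[
\phi(t)=\pm\prod_{j\,:\,j,\,j+1\in J}(2t-2j-1).
\]
This polynomial has degree at most $4\sqrt r$ and alternates in sign on $J$. Choose the leading sign so that it is positive on the even elements of $J$.

Given an equation, draw its clause $u$ as in Section~\ref{sec:enc}. Since $2|u\cap L_z|=r+\sum_j\sigma_jz_{i_j}$, the function $z\mapsto\phi(|u\cap L_z|)$ on $\{\pm1\}^k$ is a multilinear polynomial of degree at most $4\sqrt r$. Its coefficients are integers of size $O_r(1)$. Let the record be its coefficient vector, which has dimension $d=O(k^{4\sqrt r})$. Let $f_z$ be the halfspace whose normal vector lists the values of the monomials at $z$. Then $f_z=1$ exactly when $\phi(|u\cap L_z|)>0$.

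For each equation and each $z$, the number $|u\cap L_z|$ is a binomial variable conditioned on its parity. By Hoeffding's inequality, it lies outside $J$ with probability at most $4e^{-8}<0.01$. When it lies in $J$, we have $f_z=1$ exactly when it is even, that is, when $z$ satisfies the equation. So this is an encoding of strength $1$.

Here $n=O(k^s)$ with $s=4a\sqrt r$. For large even $r$ we have $c_0r>2s$, and Theorem~\ref{thm:core}(b) contradicts Hypothesis~\ref{hyp:B}.
\end{proof}

\end{document}
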